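# Adversarial Bandits with Correlated Noise Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the variable noise model of Resler and Mansour, every round assigns a random noise rate to each action, and the learner sees these rates before it plays. We ask whether the correlation between the rates affects the regret under bandit feedback. If the adversary does not see the current rates, it does, through a coupon collector problem. The minimax regret is $\Theta(\min\{T,\sqrt{T\,C(D)}\})$, where $C(D)$ is the optimal expected time to collect one coupon from every action under the noise distribution $D$. We prove this with universal constants for exchangeable noise and for independent noise, and up to a factor of order $\ln\ln K$ for every distribution. If the adversary sees the rates, the correlation affects only constants. In that case we give a formula in terms of the marginals that is tight for every distribution and horizon.

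## 1 Introduction

In the adversarial bandit problem, a learner picks one of $K$ actions in each of $T$ rounds and receives feedback only about the action it picked. Its *regret* compares its cumulative loss with that of the best fixed action. Resler and Mansour (2019) introduced a version with unreliable feedback. In each round a vector $(\epsilon_1,\dots,\epsilon_K)$ is drawn from a distribution $D$ and shown to the learner. The binary loss of action $i$ is then reported incorrectly with probability $(1-\epsilon_i)/2$.

For uniform marginals they prove a regret bound of $O(T^{2/3}(K\ln K)^{1/3})$, allowing any dependence between the coordinates. Their lower bound of $\Omega(T^{2/3}K^{1/3})$ uses *common noise*, $\epsilon_1=\dots=\epsilon_K$, and an adversary that sees the noise parameter. Common noise leaves the learner no choice about the quality of its feedback. If the actions report over separate links, however, the learner can try to play each action when its link happens to be clean. This suggests our question: **how does the regret depend on the joint distribution of the noise rates, beyond its marginals?**

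The answer depends on what the adversary sees. For a *noise-blind* adversary, which does not see the current noise parameters, consider a game with no losses at all. In each round a collector sees a fresh $\epsilon\sim D$, picks an action $i$, and receives coupon $i$ with probability $\epsilon_i^2$. Let $C(D)$ be the least expected time to obtain all $K$ coupons. We show that the minimax regret is
$$\Theta\big(\min\{T,\sqrt{T\,C(D)}\}\big)$$
whenever $D$ is exchangeable or has pairwise independent coordinates. For every other $D$, the formula is correct up to a factor of order $\ln\ln K$. In the exchangeable case the collection time is explicit:
$$C(D)=\sum_{s=1}^K\frac{1}{\mathbb E\max_{i\le s}\epsilon_i^2}. \tag{1}$$
Changing only the correlation can therefore change the exponent of $K$ in the regret. We also show that, for given marginals, independent noise is the most favorable joint distribution up to a constant.

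For a *noise-aware* adversary we determine the minimax regret up to universal constants for every $D$, and the formula involves only the marginals. For uniform marginals and $T\ge K$ it gives $\Theta(T^{2/3}K^{1/3})$. This removes the logarithmic gap in the earlier bounds and extends the lower bound to every joint distribution. Table 1 gives examples.

| Marginal | Aware, any correlation | Blind, common noise | Blind, independent noise |
|---|---|---|---|
| $\epsilon_i\sim U(0,1)$ | $T^{2/3}K^{1/3}$ | $\sqrt{TK}$ | $\sqrt{TK}$ |
| $\epsilon_i\sim B(p)$, $p\le\frac12$ | $T$ | $\sqrt{TK/p}$ | $\sqrt{T(K+p^{-1}\ln K)}$ |
| $\epsilon_i^2=\min\{1,\rho/\sqrt U\}$, $U$ uniform, $\rho\le K^{-1/2}$ | $\sqrt{TK/\rho}$ | $\sqrt{TK/\rho}$ | $K^{1/4}\sqrt{T/\rho}$ |

*Table 1: Minimax regret up to universal constants. Each entry is to be capped at $T$.*

### Related work

The closest work is Resler and Mansour (2019). Their bandit algorithm uses the current noise parameters to form estimates, but not to select actions. For general variable noise distributions they give upper bounds under full information. Bhatt and Kostina (2025) obtain sharp bounds for full information with additive noise. Wu et al. (2015) and Kocák et al. (2016) study noisy side observations.

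When $\epsilon_i\in\{0,1\}$, the model is a stochastic feedback graph consisting of self-loops. For this case, Esposito et al. (2022) obtain regret $\tilde O(\sqrt{T\sum_i1/p_i})$, where $p_i=\Pr[\epsilon_i=1]$. Their learner does not know the $p_i$ and sees the graph only after acting. The second row of Table 1 shows what can be gained by seeing it beforehand. Chen et al. (2023) and Eldowa et al. (2023) give sharp interpolations between experts and bandits using side observations, which our model does not have. In the opportunistic bandits of Wu et al. (2018), a signal seen in advance scales the cost of exploration for all actions.

Serving a user when its channel is good is the idea of multiuser diversity (Knopp and Humblet, 1995). The quantile bidding in Appendix D follows channel-aware random access (Qin and Berry, 2003). Our regularizer for general distributions is inspired by chaining (Talagrand, 2014) and multiscale entropic regularization (Bubeck et al., 2018).

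**Paper Organization:** Section 2 defines the model. Section 3 treats the noise-blind adversary and Section 4 the noise-aware adversary. Section 5 lists open questions. Deferred proofs are in the appendices.

## 2 Model

The action set is $A=\{1,\dots,K\}$ with $K\ge2$. The learner knows $T$ and a distribution $D$ on $[0,1]^K$. In round $t$, a vector $\epsilon_t\sim D$ is drawn independently of the past, and the adversary chooses $\ell_t\in\{0,1\}^K$. The learner sees $\epsilon_t$, plays $I_t$, and observes
$$c_t=\ell_{I_t,t}\oplus R_t,\qquad R_t\sim B\Big(\frac{1-\epsilon_{I_t,t}}2\Big),$$
where $R_t$ is a fresh Bernoulli variable. We consider two adversaries, both possibly randomized.

1. **Noise-blind:** $\ell_t$ may depend on earlier rounds only.
2. **Noise-aware:** $\ell_t$ may depend on earlier rounds and on $\epsilon_t$.

The regret is
$$Regret(T)=\mathbb E\sum_{t=1}^T\ell_{I_t,t}-\min_{i\in A}\mathbb E\sum_{t=1}^T\ell_{i,t}.$$
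Its minimax values are denoted $R_{\rm blind}(T,D)$ and $R_{\rm aware}(T,D)$.

**Notations:** Constants in $O,\Omega,\Theta$ are universal. For $\epsilon\sim D$, put $Z_i=\epsilon_i^2$ and $\zeta_i=\mathbb EZ_i$. A *rule* is a measurable map $y:[0,1]^K\to[0,1]^K$ with $\sum_iy_i\le1$. We read $y_i(\epsilon)$ as the probability of picking $i$ after seeing $\epsilon$. The *rate* of action $i$ under $y$ is $r_i(y)=\mathbb E_{\epsilon\sim D}[Z_iy_i(\epsilon)]$. For a vector $x$, we write $x(S)=\sum_{i\in S}x_i$.

**Definition 1.** *In the collection game of Section 1, $C(S)$ is the infimum of the expected number of rounds needed to obtain all coupons in $S\subseteq A$. The **collection time** $C(D)$ is this value for $S=A$.*

The function $C(S)$ is nondecreasing in $S$, and $C(D)$ is finite exactly when every $\zeta_i>0$. In that case, dynamic programming gives
$$\mathbb E\max_{i\in S}Z_i\big(C(S)-C(S\setminus\{i\})\big)=1\qquad(S\ne\emptyset). \tag{2}$$
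For exchangeable $D$, the value $C(S)$ depends only on $|S|$, so (2) implies (1).

By a *regularizer* we mean a continuous convex function $\Psi$ on the probability simplex that is differentiable in the relative interior and has infinite slope at the boundary. Thus $\Psi$ plus a linear function is always minimized in the interior. Its *range* is $\max\Psi-\min\Psi$, and its Bregman divergence is
$$\mathcal B(q',q)=\Psi(q')-\Psi(q)-\langle\nabla\Psi(q),q'-q\rangle.$$
Both of our algorithms use Follow the Regularized Leader:
$$q_t\in\arg\min_q\Big\{\Psi(q)+\eta\sum_{s<t}\langle\hat\ell_s,q\rangle\Big\}, \tag{3}$$
where $\hat\ell_{i,t}$ estimates the centered loss $2\ell_{i,t}-1$. We use the following form of the standard analysis (see Lattimore and Szepesvári, 2020, Chapter 28), proved in Appendix A.

**Lemma 2.** *Let $\Psi$ have range at most $L$, and let each $\hat\ell_t$ have at most one nonzero coordinate. Suppose that numbers $G_{i,t}>0$ satisfy, for all $i,t,q'$,*
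$$\mathcal B(q',q_t)\ge\frac{(\sqrt{q'_i}-\sqrt{q_{i,t}})^2}{G_{i,t}},\qquad \eta|\hat\ell_{i,t}|G_{i,t}\le\frac12.$$
*Then for every action $j$,*
$$\sum_t\big(\langle\hat\ell_t,q_t\rangle-\hat\ell_{j,t}\big)\le\frac L\eta+2\eta\sum_{t,i}q_{i,t}G_{i,t}\hat\ell_{i,t}^2.$$

## 3 Bandit with a Noise-Blind Adversary

This section proves our main result.

**Theorem 3.** *Let $T\ge1$ and $M=\lceil\log_2\log_2(2K)\rceil$.*

*(a) If $D$ is exchangeable, or has pairwise independent coordinates with arbitrary marginals, then*
$$R_{\rm blind}(T,D)=\Theta\big(\min\{T,\sqrt{T\,C(D)}\}\big).$$

*(b) For every $D$,*
$$\Omega\big(\min\{T,M^{-1}\sqrt{T\,C(D)}\}\big)\le R_{\rm blind}(T,D)\le O\big(M\sqrt{T\,C(D)}\big).$$

The proof is a cycle of reductions. A suitable regularizer yields both a learner and a collector. Either of these yields a static object that we call a plan. Finally, a plan yields a regularizer.

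### 3.1 Algorithm

We need a regularizer whose curvature is large in the coordinates that are observed slowly.

**Definition 4.** *An **$L$-regularizer** for $D$ is a regularizer of range at most $L$ with the following property. For every interior point $q$ there is a rule $y$ such that, for all $i$ and $q'$,*
$$r_i(y)\ge\frac1L,\qquad\mathcal B(q',q)\ge\frac{(\sqrt{q'_i}-\sqrt{q_i})^2}{r_i(y)}.$$

Increasing $y$ preserves both inequalities, so we may take $\sum_iy_i=1$.

Simply following $y$ could give a bad action too much probability. Against a blind adversary, however, the expected loss depends only on the distribution of the action *averaged over the noise*. The algorithm therefore thins $y$ until this average is close to $q_t$.

> **Algorithm 1: Opportunistic FTRL.** In round $t$:
>
> 1. Compute $q_t$ by (3), and take its rule $y$. Set
> $$b_i=\mathbb Ey_i,\qquad\tilde q=(1-2\eta)q_t+2\eta b,\qquad\theta_i=\min\{1,\tilde q_i/b_i\}.$$
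> 2. Observe $\epsilon_t$ and draw $J\sim y(\epsilon_t)$. With probability $\theta_J$, *accept* $J$ and play it.
> 3. If $J$ is not accepted, play $i$ with probability proportional to $\tilde q_i-\theta_ib_i$.
> 4. Set
> $$\hat\ell_{i,t}=\frac{\epsilon_{i,t}(2c_t-1)}{\theta_ir_i(y)}\,\mathbf 1\{J=i\text{ and }J\text{ is accepted}\}.$$

**Lemma 5.** *If $D$ has an $L$-regularizer, then $R_{\rm blind}(T,D)\le\sqrt{10LT}$ and $C(D)\le6L$.*

Algorithm 1 gives the first bound. For the second, the collector penalizes the coupons it already holds and follows the rule of the regularized leader. The proof is in Appendix B.

### 3.2 Impossibility result

**Definition 6.** *A **plan** consists of a rule $y$ and integers $h_i\ge0$ with $y_i(\epsilon)\ge2^{-h_i}$ for all $i$ and $\epsilon$. Put*
$$r_{i,k}=\mathbb E\big[Z_i\min\{1,2^ky_i\}\big].$$
*The plan has **length** at most $L$ if $\sum_{k=0}^{h_i}1/r_{i,k}\le L$ for every $i$.*

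Informally, action $i$ begins with share $y_i$ of the rounds. Its share doubles with each unit of evidence that it is special, and the $k$-th unit takes time $1/r_{i,k}$. The next lemma says that neither low regret nor fast collection is possible without a short plan.

**Lemma 7.** *For every $D$:*

*(a) If an algorithm guarantees regret at most $R\le T/16$ against noise-blind adversaries, there is a plan of length $O(R^2/T)$.*

*(b) If $C(D)<\infty$, there is a plan of length $O(C(D))$.*

Both parts consider the search for one special action. In (a) its loss is slightly biased, and in (b) its coupon never arrives. The plan is the searcher's average behavior when no action is special. The proof is in Appendix C. Part (a) uses only i.i.d. losses, so the lower bounds of Theorem 3 also hold for loss sequences fixed in advance.

### 3.3 Exchangeable and independent noise

Suppose that each action bids for a round when its feedback quality is in a prescribed top quantile. Under exchangeability or independence, bids seldom collide. A separable regularizer then suffices (Appendix D).

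**Lemma 8.** *If $D$ is exchangeable or has pairwise independent coordinates, then a plan of length $L$ yields an $O(L)$-regularizer.*

### 3.4 General distributions

In general, a group of actions may be clean in exactly the same rounds, and the adversary may concentrate $q_t$ on that group. The regularizer must then supply extra curvature within the group. We obtain it from conditional entropies at $M$ scales (Appendix E).

**Lemma 9.** *For every $D$, a plan of length $L$ yields a $300M^2L$-regularizer.*

**Proof of Theorem 3.** Put $\kappa=1$ in case (a) and $\kappa=M^2$ in case (b). If $C(D)<\infty$, Lemma 7(b) and Lemma 8 or 9 give an $O(\kappa C(D))$-regularizer. By Lemma 5, the regret is $O(\sqrt{\kappa TC(D)})$. It is also always at most $T$.

For the lower bound, we may assume $R_{\rm blind}<T/16$. Take any $R\in(R_{\rm blind},T/16]$. Lemma 7(a) and Lemma 8 or 9 give an $O(\kappa R^2/T)$-regularizer. By Lemma 5, $C(D)=O(\kappa R^2/T)$. Now let $R$ decrease to $R_{\rm blind}$. ∎

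### 3.5 Importance of the correlation

The same lemmas identify the extreme joint distributions, with no loss of a factor $M$ (Appendix D).

**Corollary 10.** *Let $D$ be arbitrary, and let $D^\otimes$ be the product of its marginals. Then*
$$R_{\rm blind}(T,D^\otimes)=O\big(R_{\rm blind}(T,D)\big),\qquad R_{\rm blind}(T,D)=O\Big(\min\Big\{T,\sqrt{T\textstyle\sum_i1/\zeta_i}\Big\}\Big).$$
*For identical marginals, common noise attains the second bound.*

In particular, negative correlation improves on independence by at most a constant factor.

## 4 Bandit with a Noise-Aware Adversary

For $\lambda\in(0,1]$, let $\varphi_i(\lambda)=\mathbb E\min\{1,\lambda/Z_i\}$, where $\lambda/0=\infty$. Define
$$\Phi(T,D)=\inf_{\lambda_1,\dots,\lambda_K\in(0,1]}\Big\{\sum_i\frac1{\lambda_i}+T\max_i\varphi_i(\lambda_i)\Big\}.$$
This quantity depends only on the marginals of $D$. The two theorems below show that, for all $D$ and $T$,
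$$R_{\rm aware}(T,D)=\Theta\big(\min\{T,\Phi(T,D)\}\big).$$
For uniform marginals, $\varphi_i(\lambda)=2\sqrt\lambda-\lambda$, which gives $\Theta(\min\{T,T^{2/3}K^{1/3}\})$.

### 4.1 Algorithm

We use the threshold estimator of Resler and Mansour, with a separate threshold for each action. We combine it with a weighted form of the square-root regularizer that underlies the algorithm of Audibert and Bubeck (2009). Appendix F gives the details.

**Theorem 11.** *For every $D$ and $T$, $R_{\rm aware}(T,D)\le3\Phi(T,D)$.*

### 4.2 Impossibility result

As in Resler and Mansour's construction, the adversary hides the advantage of an action in that action's noisy rounds. With independent noise, the learner could seek out those rounds and test the action there. We make such tests costly by raising the losses of the other candidates in their own noisy rounds. Information about an action then has a minimum price, whatever the correlation (Appendix G).

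**Theorem 12.** *For every $D$ and $T$, $R_{\rm aware}(T,D)\ge\frac1{112}\min\{T,\Phi(T,D)\}$.*

## 5 Discussion

The correlation between noise rates can change the order of the regret only when the adversary does not see the current rates. Its effect is then measured by the collection time.

We have not removed the factor $M$ from Theorem 3(b), and we do not know whether a universal constant is possible for all $D$. The only step that loses this factor is Lemma 9. Our algorithms also assume that $D$ is known, and we make no claim that the regularizer of Lemma 9 can be computed efficiently. It would be interesting to attain these rates efficiently while learning $D$.

## Appendix A. Proof of Lemma 2

Let $f_t$ be the objective in (3). Since $q_t$ is an interior minimizer,
$$f_{t+1}(q_{t+1})-f_t(q_t)=\eta\langle\hat\ell_t,q_{t+1}\rangle+\mathcal B(q_{t+1},q_t).$$
Summing, and comparing $q_{T+1}$ with the point mass at $j$, gives
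$$\eta\sum_t\big(\langle\hat\ell_t,q_t\rangle-\hat\ell_{j,t}\big)\le L+\sum_t\big(\eta\langle\hat\ell_t,q_t-q_{t+1}\rangle-\mathcal B(q_{t+1},q_t)\big).$$
Fix $t$, and suppose that $\hat\ell_t$ is supported on coordinate $i$. Write $a=\eta|\hat\ell_{i,t}|$, $G=G_{i,t}$ and $v=\sqrt{q_{i,t+1}}-\sqrt{q_{i,t}}$. As $aG\le1/2$, the $t$-th term on the right is at most
$$2a\sqrt{q_{i,t}}\,|v|+av^2-\frac{v^2}G\le2a\sqrt{q_{i,t}}\,|v|-\frac{v^2}{2G}\le2a^2q_{i,t}G.\qquad∎$$

## Appendix B. Proof of Lemma 5

**Regret.** Take $\eta=\sqrt{L/(10T)}$. If $\eta>1/4$, the claimed bound exceeds $T$, so assume $\eta\le1/4$.

Condition on the past and on $\ell_t$. Because the adversary is blind, $\epsilon_t$ still has law $D$. Action $i$ is accepted with probability $\theta_ib_i\le\tilde q_i$. Step 3 is reached with probability $\sum_i(\tilde q_i-\theta_ib_i)$, so $I_t$ has law $\tilde q$.

When $i$ is played, $2c_t-1$ has mean $\epsilon_{i,t}(2\ell_{i,t}-1)$. Hence
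$$\mathbb E\hat\ell_{i,t}=2\ell_{i,t}-1,\qquad\mathbb E\hat\ell_{i,t}^2=\frac1{\theta_ir_i(y)}.$$
Since $\theta_i\ge2\eta$, Lemma 2 applies with $G_{i,t}=r_i(y)$. Also $\tilde q_i\ge q_{i,t}/2$, so
$$\sum_iq_{i,t}G_{i,t}\mathbb E\hat\ell_{i,t}^2=\sum_i\frac{q_{i,t}}{\theta_i}\le\sum_i(q_{i,t}+2b_i)=3.$$
Replacing $q_t$ by $\tilde q$ changes the centered loss by at most $4\eta$ per round. Thus $2\,Regret(T)\le L/\eta+10\eta T$, which is the claim.

**Collection.** Define
$$V(S)=-\min_q\{\Psi(q)+2L\,q(A\setminus S)\}.$$
This function is nondecreasing in $S$, and $V(A)-V(\emptyset)=2L$.

Suppose that the set of missing coupons is $S\neq\emptyset$. Let $q$ be the minimizer, and let the collector use the rule $y$ of $q$. Comparing $q$ with a point mass in $S$ shows that $q(S)\ge1/2$. For $i\in S$, writing $r_i=r_i(y)$,
$$
\begin{aligned}
V(S)-V(S\setminus\{i\})&=\min_{q'}\{\mathcal B(q',q)+2Lq'_i\}\\
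&\ge\min_s\Big\{\frac{(s-\sqrt{q_i})^2}{r_i}+2Ls^2\Big\}=\frac{q_i}{r_i+1/(2L)}\ge\frac{2q_i}{3r_i}.
\end{aligned}
$$
Coupon $i$ arrives with probability $r_i$. Therefore $V$ drops by at least $\frac23q(S)\ge\frac13$ in expectation in every round before completion. The expected completion time is at most $6L$. ∎

## Appendix C. Proof of Lemma 7

Both parts follow from one statement about likelihood ratios.

**Lemma 13.** *Let $\pi_1,\dots,\pi_n$ be random rules, predictable for a filtration $(\mathcal F_t)$ under a law $P$. For each $i$, let $\Lambda_{i,t}$ be a nonnegative martingale with $\Lambda_{i,0}=1$ and*
$$\Lambda_{i,t}\le2\Lambda_{i,t-1},\qquad\mathbb E\big[(\Lambda_{i,t}-\Lambda_{i,t-1})^2\mid\mathcal F_{t-1}\big]\le\beta\Lambda_{i,t-1}^2r_i(\pi_t).$$
*Let $P_i$ have density $\Lambda_{i,n}$ with respect to $P$. Suppose that events $F_i\in\mathcal F_n$ satisfy*
$$\sum_iP(F_i)\le1,\qquad P(F_i)\le\tfrac12,\qquad P_i(F_i)\ge\tfrac34.$$
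*Then there is a plan of length at most $5000\beta n$.*

*Proof.* Put $\mu_i=P(F_i)>0$, and define the rule
$$y_i(\epsilon)=\frac{\mu_i}2+\frac1{2n}\sum_t\mathbb E_P\,\pi_{t,i}(\epsilon).$$
Fix $i$ and write $\Lambda_t=\Lambda_{i,t}$. Let $a$ be the largest positive integer with $4^{a+2}\mu_i\le1$, or $0$ if there is none. Then $\mu_i>4^{-a-3}$, so we may take $h_i=8a+7$.

Let $\sigma_k$ be the first time at which $\Lambda_t\ge4^k$, or $n$ if there is no such time. Note that $\sigma_0=0$ and $\Lambda_{\sigma_k}\le2\cdot4^k$. We claim that
$$\mathbb E(\Lambda_{\sigma_{k+1}}-\Lambda_{\sigma_k})^2\ge4^{k+1}/64\qquad(0\le k\le a). \tag{4}$$

For $k=0$, we have $|\Lambda_{\sigma_1}-1|\ge(1-\Lambda_n)^+$. The mean of the right side is the total variation distance between $P$ and $P_i$, which is at least $1/4$. Jensen's inequality gives (4).

For $1\le k\le a$, let $F=\{\Lambda_{\sigma_{k+1}}\ge4^{k+1}\}$. Outside $F$ we have $\Lambda_n<4^{k+1}$, so $P_i(F)\ge\frac34-4^{k+1}\mu_i\ge\frac12$. On $F$ the increment in (4) is at least $\Lambda_{\sigma_{k+1}}/2$, so its square is at least $4^k\Lambda_{\sigma_{k+1}}$. The left side of (4) is therefore at least $4^kP_i(F)\ge4^k/2$. This proves the claim.

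Now define
$$f_k(\epsilon)=\mathbb E_P\sum_{\sigma_k<t\le\sigma_{k+1}}\Lambda_{t-1}\pi_{t,i}(\epsilon),\qquad\tau_k=\mathbb E_P\sum_{\sigma_k<t\le\sigma_{k+1}}\Lambda_{t-1}.$$
The time intervals are disjoint, so $\sum_k\tau_k\le n$. In the $k$-th interval, $\Lambda_{t-1}<4^{k+1}$. Orthogonality of martingale increments and (4) thus give
$$\frac1{64}\le\beta\,\mathbb E_{\epsilon\sim D}[Z_if_k(\epsilon)].$$
On the other hand,
$$f_k\le\min\{\tau_k,\,8n4^ky_i\}\le(\tau_k+8n2^{-6k})\min\{1,2^{8k}y_i\}.$$
Hence $1/r_{i,8k}\le64\beta(\tau_k+8n2^{-6k})$. Since $r_{i,k}$ is nondecreasing in $k$,
$$\sum_{k=0}^{h_i}\frac1{r_{i,k}}\le512\beta\sum_{k=0}^a(\tau_k+8n2^{-6k})\le5000\beta n.\qquad∎$$

**Part (a).** Put $\gamma=8R/T\le1/2$. Under $P$, all losses are independent $B(1/2)$ variables. Let $\mathcal F_t$ be the learner's observed history, $\pi_t$ its rule in round $t$, and $N_i$ its number of plays of $i$.

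If $P(N_i>T/2)\le1/2$, let $P_i$ lower the mean loss of $i$ to $1/2-\gamma$, and take $F_i=\{N_i>T/2\}$. The regret under $P_i$ is $\gamma\mathbb E_i[T-N_i]\le R$. Markov's inequality gives $P_i(F_i)\ge3/4$.

At most one action $j$ has $P(N_j>T/2)>1/2$. For this action, let $P_j$ raise its mean loss to $1/2+\gamma$, and take $F_j=\{N_j\le T/2\}$. The regret is $\gamma\mathbb E_jN_j\le R$, so again $P_j(F_j)\ge3/4$.

The events of the first kind are disjoint. If $j$ exists, they are contained in $F_j$, and $P(F_j)<1/2$. In either case $\sum_iP(F_i)\le1$.

The likelihood ratio of $P_i$ to $P$ changes only when $i$ is played, and then by a factor $1\pm2\gamma\epsilon_{i,t}$. Lemma 13 applies with $n=T$ and $\beta=4\gamma^2$, for which $\beta n=256R^2/T$. ∎

**Part (b).** By (2), each nonempty $S$ has a rule $y^S$, supported on $S$, with
$$\sum_{i\in S}r_i(y^S)\big(C(S)-C(S\setminus\{i\})\big)=1.$$
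Let $j(S)$ index a largest term of this sum, so that every other term is at most $1/2$. Put $y^\emptyset=0$. Consider the collector that, with missing set $S\neq\emptyset$, uses
$$\pi=\tfrac14\big(y^S+y^{S\setminus\{j(S)\}}\big)$$
and idles with the remaining probability. Let $P$ be the law of its missing sets $S_t$, with their natural filtration. Under $P$, the value $C(S_t)$ drops by at least $1/4$ per round in expectation until completion. The expected completion time is thus at most $4C(D)$.

Define
$$\Lambda_{i,t}=\mathbf 1\{i\in S_t\}\prod_{s\le t}\frac1{1-r_i(\pi_s)}.$$
As $r_i(\pi_s)\le1/2$, this martingale satisfies the hypotheses of Lemma 13 with $\beta=2$. Under the corresponding law $P_i$, coupon $i$ never arrives. Each other missing coupon $j$ arrives with probability at least $r_j(\pi_t)$.

Under $P_i$, consider $C(S)+C(S\setminus\{i\})$ while $S\ne\{i\}$. Neither term can increase. If $i\ne j(S)$, the first term drops by at least $1/8$ in expectation. If $i=j(S)$, the second drops by at least $1/4$. Hence the expected time to reach $\{i\}$ is at most $16C(D)$.

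Take $n=\lceil64C(D)\rceil$ and $F_i=\{S_n=\{i\}\}$. Markov's inequality gives $P_i(F_i)\ge3/4$ and $\sum_iP(F_i)\le1/16$. Lemma 13 completes the proof. ∎

## Appendix D. Proofs of Lemma 8 and Corollary 10

**Lemma 14.** *Let $b_i>0$ with $\sum_ib_i\le1$, and let $g_i:[b_i,1]\to(0,\infty)$ be nondecreasing. Suppose that:*

1. *For every $i$, $\sum_{k\ge0:\,2^kb_i<1}1/g_i(2^kb_i)\le L$.*
2. *Whenever $b_i\le x_i\le1$ and $\sum_ix_i\le2$, some rule has $r_i\ge g_i(x_i)/9$ for all $i$.*

*Then there is an $81L$-regularizer.*

*Proof.* Define $\psi_i$ on $[0,1]$ by integrating
$$\psi_i''(s)=\frac1{s\,g_i(\max\{s/2,b_i\})},\qquad\psi_i(b_i)=\psi_i'(b_i)=0.$$
This function is convex and nonnegative, with infinite slope at $0$. For $s\le b_i$ we have $\psi_i(s)\le b_i/g_i(b_i)\le Lb_i$. Splitting $[b_i,1]$ at the points $2^kb_i$ gives $\psi_i'(1)\le2L\ln2$. Hence $\psi_i(s)\le2Ls$ for $s\ge b_i$, and $\sum_i\psi_i(q_i)\in[0,3L]$ on the simplex.

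Fix an interior $q$, and put $x_i=\max\{q_i,b_i\}$. For $s\le2q_i$ we have $\psi_i''(s)\ge1/(s\,g_i(x_i))$. On this interval, the Bregman divergence of $\psi_i$ at $(s,q_i)$ is therefore at least
$$\frac{s\ln(s/q_i)-s+q_i}{g_i(x_i)}\ge\frac{(\sqrt s-\sqrt{q_i})^2}{g_i(x_i)}.$$
For $s>2q_i$, convexity and the bound at $2q_i$ show that it is at least
$$\frac{(2\ln2-1)(s-q_i)}{g_i(x_i)}\ge\frac{(\sqrt s-\sqrt{q_i})^2}{3g_i(x_i)}.$$
Thus $\Psi(q)=27\sum_i\psi_i(q_i)$ satisfies Definition 4 with the rule from condition 2. The rates of that rule are at least $1/(9L)$. ∎

To prove Lemma 8, fix a plan of length $L$ and check the two conditions.

**Pairwise independent noise.** Using independent randomization at atoms, choose uniform variables $U_i$ such that $Z_i$ is a nonincreasing function of $U_i$. Put
$$b_i=\mathbb Ey_i,\qquad g_i(x)=\mathbb E[Z_i\mathbf 1\{U_i\le x\}].$$
The value $g_i(x)$ is the maximum of $\mathbb E[Z_iX]$ over variables $X\in[0,1]$ with mean at most $x$. So if $2^kb_i<1$, then $r_{i,k}\le g_i(2^kb_i)$. Moreover $k\le h_i$, because $b_i\ge2^{-h_i}$. This proves condition 1.

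For condition 2, let $i$ bid when $U_i\le x_i$, and pick a uniformly random bidder. The $U_i$ are pairwise independent, so given $U_i$ the expected number of other bidders is at most $2$. Jensen's inequality gives $r_i\ge g_i(x_i)/3$.

**Exchangeable noise.** Rank the actions by decreasing $Z_i$, breaking ties at random. The ranking is uniform and independent of the sorted values $Z_{(1)}\ge\dots\ge Z_{(K)}$. Put
$$b_i=\frac1K,\qquad g_i(x)=g(x)=\frac1K\,\mathbb E\sum_{j\le\lceil Kx\rceil}Z_{(j)}.$$
For $2^k<K$, the numbers $\min\{1,2^ky_i\}$ lie in $[0,1]$ and sum to at most $2^k$. Hence $\sum_ir_{i,k}\le Kg(2^k/K)$.

Since $\sum_i2^{-h_i}\le1$, at least half of the actions have $2^{h_i}\ge K/2$. For these actions, $2^k<K$ implies $k\le h_i$. By Jensen's inequality, their average value of $1/r_{i,k}$ is at least $1/(2g(2^k/K))$. Summing over $k$ proves condition 1 with $2L$ in place of $L$.

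For condition 2, let $i$ bid when its rank is at most $\lceil Kx_i\rceil$, and again pick a uniformly random bidder. Given the sorted values and the rank of $i$, another action $j$ bids with probability at most $2Kx_j/(K-1)\le4x_j$. The expected number of other bidders is at most $8$, so $r_i\ge g(x_i)/9$. ∎

**Proof of Corollary 10.** In the pairwise independent case, the proof of condition 1 did not use independence, and each $g_i$ depends only on a marginal. Thus a plan of length $L$ for any $D$ gives an $81L$-regularizer for $D^\otimes$. Lemmas 7(a) and 5 now prove the first bound when $R_{\rm blind}(T,D)<T/16$. Otherwise that bound is trivial.

For the second bound, we may assume that $N=\sum_j1/\zeta_j$ is finite. Apply Lemma 14 with $b_i=1/(N\zeta_i)$, $g_i(x)=\zeta_ix$, $L=2N$, and the constant rule $y_i=x_i/2$. Then apply Lemma 5. For common noise, (1) gives $C(D)=N$, so tightness follows from Theorem 3(a). ∎

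## Appendix E. Proof of Lemma 9

**The regularizer.** Fix a plan of length $L$. Since $r_{i,k}\le r_{i,h_i}=\zeta_i$, we have $(h_i+1)/\zeta_i\le L$.

For $1\le m\le M$, let $A_m=\{i:\zeta_i\ge2^m/L\}$. For $i\in A_m$, let $k_{i,m}$ be the least $k$ with $r_{i,k}\ge2^m/L$. Then
$$\sum_{m:\,i\in A_m}2^{-m}k_{i,m}\le\sum_{k=0}^{h_i}\ \sum_{m:\,2^m>Lr_{i,k}}2^{-m}\le\sum_{k=0}^{h_i}\frac2{Lr_{i,k}}\le2. \tag{5}$$

Let $U_1,\dots,U_K$ be independent uniform variables, independent of $\epsilon$. For $i\in A_m$, set
$$\chi_{i,m}=\mathbf 1\{U_i\le2^{k_{i,m}}y_i(\epsilon)\},\qquad W_{i,m}=\frac{Z_i\chi_{i,m}}{r_{i,k_{i,m}}}.$$
For $i\notin A_m$, set $W_{i,m}=0$. Thus
$$\mathbb EW_{i,m}=\mathbf 1\{i\in A_m\},\qquad W_{i,m}\le L2^{-m}Z_i. \tag{6}$$
For $q$ in the simplex, put
$$Q_m=\sum_iq_iW_{i,m},\qquad x_{i,m}=\frac{q_iW_{i,m}}{Q_m},\qquad H_m(q)=\mathbb E\Big[Q_m\sum_ix_{i,m}\ln\frac1{x_{i,m}}\Big].$$
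Outcomes with $Q_m=0$ contribute zero here and below. The function $H_m$ is concave, since the perspective of the entropy is concave. With $\delta=2^{-M}$, define the regularizer
$$\Psi_0(q)=\sum_i\Big(\frac1{\zeta_i}+L\delta\Big)q_i\ln q_i-L\sum_{m=1}^M2^{-m}H_m(q).$$

**Its range.** Clearly $\Psi_0\le0$. We have $q_i\ln(1/q_i)\le q_ih_i+2^{-h_i}$ and $\sum_i2^{-h_i}\le1$. Hence $\sum_iq_i\ln(1/q_i)/\zeta_i\le2L$. Also $L\delta\ln K\le L$.

Fix $m$, and put $\nu_j=2^{-k_{j,m}}\chi_{j,m}$ for $j\in A_m$. Given $(\epsilon,U_i)$, the mean of $\sum_j\nu_j$ is at most $1+\sum_jy_j\le2$. The inequalities of Gibbs and Jensen give
$$H_m(q)\le\sum_{i\in A_m}q_i\,\mathbb E\Big[W_{i,m}\ln\frac{\sum_j\nu_j}{\nu_i}\Big]\le\sum_{i\in A_m}q_i(k_{i,m}+1).$$
By (5), $\sum_m2^{-m}H_m\le3$. So $\Psi_0$ has range at most $6L$.

**Its curvature.** Fix an interior $q$. For another point $q'$, put $v_i=\sqrt{q_i'}-\sqrt{q_i}$, and mark quantities computed at $q'$ with a prime. The Bregman divergence of $-H_m$ is $\mathbb E[Q'_m\,\mathrm{KL}(x'_m\|x_m)]$. Relative entropy dominates squared Hellinger distance, so this is at least
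$$\mathbb E\sum_iW_{i,m}\Big(\sqrt{q'_i}-\sqrt{q_iQ'_m/Q_m}\Big)^2.$$
The Bregman divergence of $q_i\ln q_i$ is at least $v_i^2$. Therefore the divergence of $\Psi_0$ is at least
$$\mathcal E(v)=\sum_i\Big(\frac1{\zeta_i}+L\delta\Big)v_i^2+L\sum_m2^{-m}\,\mathbb E\min_{\xi\in\mathbb R}\sum_iW_{i,m}(v_i-\xi\sqrt{q_i})^2.$$
This is a positive definite quadratic form on $\mathbb R^K$. Let $G$ be the inverse of its matrix. By Cauchy–Schwarz, $\mathcal E(v)\ge v_i^2/G_{ii}$. It remains to find a rule whose rates are comparable to the $G_{ii}$.

**Counting eigenvalues.** Fix $S\subseteq A$ and $m$, and temporarily omit $m$ from $W,Q,x$. In $\mathcal E$, keep only the following terms:

- the $m$-th expectation;
- the terms $v_i^2/\zeta_i\ge L2^{-m}v_i^2$ for $i\in S\setminus A_m$;
- the terms $L\delta v_j^2\ge L2^{-m}\,\mathbb E[2\delta W_jv_j^2]$ for $j\notin S$.

Since $\delta\le1/2$, we have $(v_j-\xi\sqrt{q_j})^2+2\delta v_j^2\ge\delta\xi^2q_j$. Hence
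$$\frac{2^m}L\mathcal E(v)\ge\sum_{i\in S\setminus A_m}v_i^2+\mathbb E\min_\xi\Big\{\sum_{i\in S}W_i(v_i-\xi\sqrt{q_i})^2+\delta\xi^2Q\,(1-x(S))\Big\}.$$
Minimize over $\xi$, and use (6) and $x(S)+\delta(1-x(S))\ge\max\{x(S),\delta\}$. This gives
$$\frac{2^m}L\mathcal E(v)\ge\|v_S\|^2-\mathbb E\frac{\big(\sum_{i\in S}W_i\sqrt{q_i}\,v_i\big)^2}{Q\max\{x(S),\delta\}}=v_S^\top(I-\Pi_m)v_S,$$
where the equality defines a positive semidefinite matrix $\Pi_m$. By (6),
$$\operatorname{tr}\Pi_m\le L2^{-m}\sum_{i\in S}\mathbb E\frac{Z_ix_{i,m}}{\max\{x_m(S),\delta\}}.$$

Minimizing $\mathcal E$ over the coordinates outside $S$ gives the form with matrix $(G_{SS})^{-1}$. Thus $(G_{SS})^{-1}\succeq L2^{-m}(I-\Pi_m)$. At most $2\operatorname{tr}\Pi_m$ eigenvalues of $\Pi_m$ exceed $1/2$. By the min-max principle, at most that many eigenvalues of $G_{SS}$ exceed $2^{m+1}/L$.

No eigenvalue of $G_{SS}$ exceeds $2^M/L$, since $\mathcal E(v)\ge L\delta\|v\|^2$. Grouping those above $4/L$ into the intervals $(2^{m+1}/L,\,2^{m+2}/L]$ yields
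$$\sum_{i\in S}G_{ii}\le\frac{4|S|}L+8\sum_{m=1}^M\sum_{i\in S}\mathbb E\frac{Z_ix_{i,m}}{\max\{x_m(S),\delta\}}. \tag{7}$$

**Finding the rule.** Take any nonnegative weights, labeled so that $w_1\ge\dots\ge w_K\ge w_{K+1}=0$. Apply (7) to $S=\{1,\dots,j\}$. In the $i$-th term, replace $x_m(S)$ by the smaller quantity $X_{i,m}=x_{1,m}+\dots+x_{i,m}$. Multiply by $w_j-w_{j+1}$ and sum over $j$ to obtain
$$\sum_iw_iG_{ii}\le\frac4L\sum_iw_i+8\sum_m\mathbb E\Big[\max_j(w_jZ_j)\sum_i\frac{x_{i,m}}{\max\{X_{i,m},\delta\}}\Big].$$
The innermost sum is at most
$$\int_0^1\frac{ds}{\max\{s,\delta\}}=1+\ln\frac1\delta\le2M.$$
Also $\sum_iw_i/L\le\sum_iw_ir_{i,0}\le\mathbb E\max_iw_iZ_i$. Consequently,
$$\sum_iw_iG_{ii}\le20M^2\,\mathbb E\max_iw_iZ_i\qquad\text{for all }w\ge0.$$

The set of rate vectors is convex and downward closed in $\mathbb R_+^K$. Its support function at $w\ge0$ is $\mathbb E\max_iw_iZ_i$. By separation, the vector $(G_{ii}/(20M^2))_i$ lies in its closure. As each $G_{ii}>0$, some rule has all rates at least $G_{ii}/(25M^2)$. Averaging this rule with the rule of the plan gives
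$$r_i\ge\max\Big\{\frac{G_{ii}}{50M^2},\frac1{2L}\Big\}.$$
Hence $50M^2\Psi_0$ is a $300M^2L$-regularizer. ∎

## Appendix F. Proof of Theorem 11

Fix $\lambda_1,\dots,\lambda_K$, and put
$$N=\sum_i\frac1{\lambda_i},\qquad b_i=\frac1{N\lambda_i},\qquad\varphi=\max_i\varphi_i(\lambda_i).$$
We show that regret $2N+3\varphi T$ is attainable. We may assume $\varphi\le1/2$. Note that $K/N\le\max_i\lambda_i\le\varphi$.

Run (3) with $\eta=1$ and $\Psi(q)=-4N\sum_i\sqrt{b_iq_i}$, whose range is at most $4N$. Independently of $\epsilon_t$, play $i$ with probability $\tilde q_{i,t}=(1-K/N)q_{i,t}+1/N$. Use the estimator
$$\hat\ell_{i,t}=\frac{2c_t-1}{\tilde q_{i,t}\,\epsilon_{i,t}}\mathbf 1\{I_t=i,\ \epsilon_{i,t}^2\ge\lambda_i\}.$$

The Bregman divergence of $-\sqrt s$ at $(s',s)$ is $(\sqrt{s'}-\sqrt s)^2/(2\sqrt s)$. We may therefore take $G_{i,t}=\sqrt{q_{i,t}/b_i}\,/(2N)$. Since $\tilde q_{i,t}\ge q_{i,t}/2+1/N\ge\sqrt{q_{i,t}/N}$,
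$$|\hat\ell_{i,t}|G_{i,t}\le\frac{\sqrt{q_{i,t}/N}}{2\tilde q_{i,t}}\le\frac12,$$
and Lemma 2 applies.

Given the past,
$$\mathbb E\hat\ell_{i,t}^2=\frac{\mathbb E[Z_i^{-1}\mathbf 1\{Z_i\ge\lambda_i\}]}{\tilde q_{i,t}}\le\frac{\varphi Nb_i}{\tilde q_{i,t}},$$
and so
$$2\sum_iq_{i,t}G_{i,t}\mathbb E\hat\ell_{i,t}^2\le2\varphi\sum_i\sqrt{q_{i,t}b_i}\le2\varphi.$$
The conditional means of $\hat\ell_{i,t}$ and $2\ell_{i,t}-1$ differ by at most $\Pr[Z_i<\lambda_i]\le\varphi$, however $\ell_t$ depends on $\epsilon_t$. This bias is paid once for the learner and once for the comparator. Replacing $q_t$ by $\tilde q_t$ costs at most $2K/N\le2\varphi$ in centered loss. Altogether, $2\,Regret(T)\le4N+6\varphi T$. ∎

## Appendix G. Proof of Theorem 12

Suppose that an algorithm guarantees regret at most $R$. Then $R\ge1/2$: give loss $1$ in the first round to all actions but a random one, and loss $0$ afterwards. If $R\ge T/96$, we are done. Otherwise put $\varphi=96R/T<1$.

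For each $i$ we choose $\lambda_i\in[0,1]$ and a function $d_i\in[0,1]$ of $\epsilon_i$ with
$$\mathbb Ed_i=\varphi,\qquad Z_id_i\le\lambda_i.$$
If $\Pr[Z_i=0]<\varphi$, continuity gives $\lambda_i>0$ with $\varphi_i(\lambda_i)=\varphi$, and we take $d_i=\min\{1,\lambda_i/Z_i\}$. Otherwise we take $\lambda_i=0$ and let $d_i$ be a multiple of $\mathbf 1\{Z_i=0\}$. The argument will rule out this second case.

Fix an action $a$, and write $d_{i,t}=d_i(\epsilon_{i,t})$. Under $P_0$, the losses are independent given the noise parameters, with
$$\ell_{a,t}\sim B(\tfrac12),\qquad\ell_{i,t}\sim B(\tfrac12+\tfrac14d_{i,t})\quad(i\ne a).$$
For $i\ne a$, the law $P_i$ differs only in that $\ell_{i,t}\sim B(\frac12-\frac14d_{i,t})$. Put
$$X_i=\sum_td_{i,t}\mathbf 1\{I_t=i\},\qquad Y_i=\sum_td_{i,t}.$$
Comparing with action $a$ under $P_0$, and with action $i$ under $P_i$, gives
$$\sum_{i\ne a}\mathbb E_0X_i\le4R,\qquad\mathbb E_i[Y_i-X_i]\le4R. \tag{8}$$

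Under each law, $Y_i$ has mean $96R$ and variance at most $96R$. The inequalities of Markov and Chebyshev give $P_0(X_i\ge24R)\le1/6$ and
$$P_i(X_i<24R)\le P_i(Y_i<48R)+P_i(Y_i-X_i>24R)\le\frac1{24R}+\frac16\le\frac14.$$
By Pinsker's inequality, the laws of the learner's observed history satisfy $\mathrm{KL}(P_0\|P_i)\ge2(7/12)^2\ge2/3$.

The feedback distributions differ only when $i$ is played. They are then $B(\frac12+s)$ and $B(\frac12-s)$, with $s=\epsilon_{i,t}d_{i,t}/4\le1/4$. Their relative entropy is at most their $\chi^2$ divergence, which is
$$\frac{4s^2}{1/4-s^2}\le\frac43\epsilon_{i,t}^2d_{i,t}^2\le\frac43\lambda_id_{i,t}.$$
The chain rule now gives $\frac23\le\frac43\lambda_i\mathbb E_0X_i$. Thus $\lambda_i>0$ and $1/\lambda_i\le2\mathbb E_0X_i$.

By (8), $\sum_{i\ne a}1/\lambda_i\le8R$. Applying this with two different choices of $a$ gives $\sum_i1/\lambda_i\le16R$. Hence $\Phi(T,D)\le16R+T\varphi=112R$. ∎
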